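\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharp linear rates for parallel block coordinate descent with identification strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work sharpens the complexity theorem of Lopes, Santos and Silva [\emph{Parallel block coordinate descent methods with identification strategies}, arXiv:2507.22277, 2025] for partially separable convex composite problems. Under a local error bound, we prove that identification delivers the linear rate of the reduced problem: the error bound constant multiplies the number of blocks that are not strongly active, instead of the total number of blocks. The rate holds after an explicit delay, without strict complementarity, strong convexity or uniqueness of the solution. It holds with high probability when no function values are used, and in expectation when increases of the objective are discarded. A Lasso example shows that, without a safeguard, there may be no linear rate in expectation. Further examples show that the rates and the delay have the right order.
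\end{abstract}

\section{Introduction}\label{sec:int}

Randomized block coordinate descent methods (BCDMs) suit large regularized problems because their iterations are cheap and can be shared among threads~\cite{N12,RT16,TTR18}. In such problems, most of the $m$ blocks usually end at a bound or at a kink of the regularizer. It is natural to ask for a method whose speed depends only on the remaining ones.

With this aim, Lopes, Santos and Silva proposed Active BCDM~\cite{LSS19} and a version for $\tau$ threads~\cite{LSS25}. Both draw the blocks that appear to be free $\delta$ times more often than the others. Under a local error bound with constant $\kappa$, the main result of the latter work~\cite[Theorem~2]{LSS25} states that, from some iteration $k_1$ on, order $m\delta\kappa^2$ iterations reduce the expected optimality gap by a constant factor. This estimate does not improve with $\tau$, deteriorates with $\delta$, and leaves $k_1$ unspecified.

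Better estimates are known for fixed probabilities. Salzo and Villa~\cite[Theorem~4.16]{SV22}, refining Necoara and Clipici~\cite{NC16}, obtain a rate governed by the smallest selection probability, provided that the error bound holds along the whole trajectory. For uniform sampling and degree of partial separability $\omega$, it amounts to order $\kappa(m/\tau+\omega)$ iterations per constant factor. The framework of Yang et al.~\cite{YJLY26} for monotone methods gives rates in expectation under global error bounds, and asymptotic almost sure rates under local ones. These results do not account for identification. Gains from sampling guided by identification were proved by Grishchenko et al.~\cite{GIM21,GIMA21}, for other algorithms and under strong convexity and nondegeneracy. Bounds on the identification time are available for safe screening based on duality gaps~\cite{NFS20}, for greedy BCDMs~\cite{NLS22}, and for primal-dual methods on degenerate problems~\cite{DILY26}.

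The main contribution of this text is a rate that accounts for identification and parallelism together, under the local error bound alone. Let $s$ be the number of blocks that are not strongly active, and let $\omega_*\le\min\{s,\omega\}$ be the degree of partial separability restricted to them. For a suitable sampling ratio, the number of iterations per constant factor is
\[
O\bigl(\kappa(s/\tau+\omega_*)\bigr),
\]
which is the estimate for uniform sampling on the problem reduced to those $s$ blocks. We prove this with high probability for a method that uses no function values (Theorem~\ref{thm:prob}), and in expectation when it is safeguarded once per cycle (Theorem~\ref{thm:cycle}). With only the usual monotonicity test, the estimate in expectation is $O(m/\tau+\kappa(s/\tau+\omega_*))$, and the estimate for uniform sampling remains valid from the first iteration (Theorem~\ref{thm:main}). All delays are explicit, and the theorems also cover the probabilities and step sizes of~\cite{LSS25}. Some safeguard is needed for a result in expectation: we show that \cite[Theorem~2]{LSS25} does not hold as stated.

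Section~\ref{sec:back} fixes the notation, and Section~\ref{sec:old} reviews the method of~\cite{LSS25}. Section~\ref{sec:new} specifies the version studied here and proves the rates. Worst-case examples are the subject of Section~\ref{sec:ex}, and Section~\ref{sec:fin} closes with the limits of the analysis.

\section{Background}\label{sec:back}

The problem of interest is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\; f(x)+\sum_{i=1}^m\psi_i(x_{(i)})\quad\text{s.t.}\quad l\le x\le u,
\end{equation}
where $f$ and the $\psi_i$ are finite and convex, $f$ is differentiable, and the bounds $l<u$ may be infinite. Here $x=\sum_iU_ix_{(i)}$ is the decomposition into blocks, $\nabla_if=U_i^T\nabla f$, and $[m]=\{1,\dots,m\}$. Let $\Psi_i$ be $\psi_i$ plus the indicator function of the bounds on block $i$, and put $\Psi=\sum_i\Psi_i$, $F=f+\Psi$ and $\X=\operatorname{dom}F$. We suppose that the solution set $\X^*$ is nonempty, with optimal value $F^*$, and write
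\[
\Delta(x):=F(x)-F^*,\qquad\Delta_k:=\Delta(x^k).
\]
The initial point $x^0\in\X$ is deterministic and $\Delta_0>0$.

As in~\cite{LSS25}, $\nabla_if$ is $L_i$-Lipschitz along block $i$ in the norm of a positive definite matrix $B_i$. We use the variables $(L_iB_i)^{1/2}x_{(i)}$ throughout, so that
\begin{equation}\label{eq:lip}
f(x+U_ih_i)\le f(x)+\nabla_if(x)^Th_i+\tfrac12\|h_i\|^2\quad\text{for all }x\in\X\text{ and all }h_i.
\end{equation}
This scaling leaves the steps below unchanged, and the proofs use only that each $\Psi_i$ is proper, closed and convex.

The function $f$ is partially separable of degree $\omega$~\cite{RT16}. That is, $f=\sum_{S\in\cS}f_S$, where $f_S$ is convex, differentiable and depends only on the blocks in $S\subset[m]$, with $|S|\le\omega$. Adding zero terms if needed, the sets $S$ cover $[m]$. For $W\subset[m]$ and $h\in\R^n$, let
\[
\omega_W:=\max_{S\in\cS}|S\cap W|,\qquad h_W:=\sum_{i\in W}U_ih_i.
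\]

Given $x\in\X$ and $\beta\ge1$, the block step $h_i^\beta(x)$ is the minimizer of
\[
G_i^\beta(h_i):=\nabla_if(x)^Th_i+\tfrac\beta2\|h_i\|^2+\Psi_i(x_{(i)}+h_i)-\Psi_i(x_{(i)}),
\]
and $d_i^\beta(x):=-\min G_i^\beta$ is the predicted decrease. We omit $\beta$ when it equals one, omit $x$ when it is clear, and set $D:=\sum_id_i$. The following facts are standard; compare~\cite{KNS16}.

\begin{lemma}
For $x\in\X$ and $\beta\ge1$,
\begin{gather}
\tfrac\beta2\|h_i^\beta\|^2\le d_i^\beta,\qquad d_i/\beta\le d_i^\beta\le d_i\le\Delta(x),\label{eq:basic}\\
\Delta(x)\le D(x)-\tfrac12\|h(x)\|^2+\|h(x)\|\dist(x,\X^*).\label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
The function $G_i^\beta$ is $\beta$-strongly convex and vanishes at zero, which gives the first inequality. Convexity of $\Psi_i$ gives $G_i^\beta(h_i/\beta)\le G_i^1(h_i)/\beta$, and clearly $G_i^\beta\ge G_i^1$. By~\eqref{eq:lip}, $F^*\le F(x)-d_i$. Finally, $-\nabla f(x)-h\in\partial\Psi(x+h)$, so for $z\in\X^*$,
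\begin{align*}
F^*&\ge f(x)+\nabla f(x)^T(z-x)+\Psi(x+h)-(\nabla f(x)+h)^T(z-x-h)\\
&=F(x)-D+\tfrac12\|h\|^2-h^T(z-x).\qedhere
\end{align*}
\end{proof}

We also use Ville's inequality: a nonnegative supermartingale $\{V_k\}$ satisfies $\PP(\sup_kV_k\ge v)\le\E[V_0]/v$ for all $v>0$. The symbol $\E_k$ denotes expectation conditional on everything that precedes the draws made at $x^k$.

\section{On the Parallel Active BCDM}\label{sec:old}

The method of~\cite{LSS25} works in cycles of bounded length. At the start of a cycle, it splits $[m]$ into $\I$ and $\J$. The set $\J$ may be any subset of $\mathcal C(x)$, the blocks whose coordinates all lie within $\|h(x)\|^\alpha$ of a bound, where $\alpha\in(0,1)$. Each iteration of the cycle makes $\tau$ independent draws from the distribution
\begin{equation}\label{eq:p}
p_i=\begin{cases}\delta/q,&i\in\I,\\1/q,&i\in\J,\end{cases}\qquad q=\delta|\I|+|\J|,
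\end{equation}
where $\delta\ge1$ (called $\delta_{DP}$ there). It then adds the corresponding steps $h_i^\beta$, with
\begin{equation}\label{eq:beta}
\beta=1+(\tau-1)\frac{\delta\min\{|\I|,\omega\}+\min\{|\J|,\omega\}}{q}.
\end{equation}

Under Assumption~\ref{ass:eb} below, and for $\nabla f$ Lipschitz with constant $L_f$, \cite[Theorem~2]{LSS25} asserts that there is $k_1$ such that
\begin{equation}\label{eq:old}
\E[\Delta_k]\le\Bigl(1-\frac1{m\delta(1+(\overline\beta+L_f)\epsilon_2^2)}\Bigr)^{k-k_1}\Delta_0,
\end{equation}
where $\overline\beta$ is a constant determined by the curvatures of the models.

Two points require care. First, a block drawn twice receives its step twice and may leave the feasible set. We therefore update each drawn block once. Second, $F$ decreases only in expectation, so the iteration from which the error bound applies is random and need not be bounded. The proof of~\eqref{eq:old} treats it as a constant, and Section~\ref{sec:counter} shows that the conclusion can fail.

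\section{Parallel Active BCDM with margins}\label{sec:new}

Sampling a block rarely is harmless if a single update puts it in its final position. The next notion detects such blocks.

\begin{definition}
The \textbf{margin} $\sigma_i(x)$ of block $i$ at $x$ is the supremum of the radii $r\ge0$ such that the open ball $\mathbb B(-\nabla_if(x),r)$ is contained in $\partial\Psi_i(y)$ for some $y$.
\end{definition}

For $\Psi_i=\lambda\|\cdot\|$, the margin is $\max\{0,\lambda-\|\nabla_if(x)\|\}$. For a scalar constraint $x_i\ge0$, it is the multiplier estimate $\max\{0,\nabla_if(x)\}$. Interiors of subdifferentials play the same role in screening rules~\cite{NFS20}. Following the way Facchinei, Fischer and Kanzow detect strongly active constraints~\cite{FFK98}, we compare the margin with a power of a residual:
\begin{equation}\label{eq:rule}
\J=\bigl\{i:\sigma_i(x)>(2D(x))^{\alpha/2}\bigr\},\qquad\I=[m]\setminus\J.
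\end{equation}
Like $\mathcal C(x)$, this partition costs one full gradient.

\subsection{Descent directions for the method}

Fix $x\in\X$ and a partition $(\I,\J)$. Let $\B$ be the set of distinct values among $\tau$ independent draws from~\eqref{eq:p}, and define
\begin{gather*}
\pi_i:=\PP(i\in\B)=1-(1-p_i)^\tau,\\
P_W:=\max_{S\in\cS}\sum_{i\in S\cap W}p_i,\qquad\gamma_W:=\min\{\omega_W,\,1+(\tau-1)P_W\}.
\end{gather*}
We analyze two choices of the ratio $\delta$ and of the curvatures $\beta_i$ at once.

\begin{definition}
The \textbf{original weights} use a fixed $\delta\ge1$ and take every $\beta_i$ equal to~\eqref{eq:beta}. The \textbf{balanced weights} use $\delta=m/\max\{1,|\I|\}$, with $\beta_i=2\gamma_\I$ for $i\in\I$ and $\beta_i=2\gamma_\J$ for $i\in\J$.
\end{definition}

In both cases $1\le\beta_i\le2\tau$. Let $\phi(h):=f(x+h)-f(x)-\nabla f(x)^Th\ge0$. The next lemma adapts the expected separable overapproximations of~\cite{RT16} and \cite[Lemma~2]{LSS25} to the removal of repetitions.

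\begin{lemma}\label{lem:eso}
For $h\in\R^n$, $A\subset[m]$ and either choice of weights,
\[
\phi(h_A)\le\frac{\omega_A}2\|h_A\|^2,\qquad\E[\phi(h_\B)]\le\frac12\sum_{i=1}^m\pi_i\beta_i\|h_i\|^2.
\]
\end{lemma}

\begin{proof}
Define $\phi_S$ from $f_S$ as $\phi$ is defined from $f$, and let $\varphi_{S,i}(t):=\phi_S(tU_ih_i)/t$ for $t>0$. This function is nondecreasing by convexity, and $\sum_{S\ni i}\varphi_{S,i}(t)\le\frac t2\|h_i\|^2$ by~\eqref{eq:lip}. Jensen's inequality, applied to each $\phi_S$, gives
\begin{equation}\label{eq:jensen}
\phi(h_A)\le\sum_{i\in A}\sum_{S\ni i}\varphi_{S,i}(|S\cap A|).
\end{equation}
Replacing $|S\cap A|$ by $\omega_A$ proves the first claim.

Now fix $W$, $S$ and $i\in S\cap W$, and condition on the position of the first draw equal to $i$. The other $\tau-1$ draws remain independent. With $P=\sum_{j\in S\cap W}p_j$, an earlier draw falls in $(S\cap W)\setminus\{i\}$ with probability $(P-p_i)/(1-p_i)$, and a later one with probability $P-p_i$. Both are at most $P_W$. Hence, given $i\in\B$, the variable $|S\cap W\cap\B|$ is stochastically dominated by
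\[
N:=\min\{\omega_W,\,1+\operatorname{Binomial}(\tau-1,P_W)\}.
\]
The law of $N$ does not depend on $S$, and $\E[N]\le\gamma_W$. So~\eqref{eq:jensen} yields
\[
\E[\phi(h_{\B\cap W})]\le\sum_{i\in W}\pi_i\,\E\Bigl[\sum_{S\ni i}\varphi_{S,i}(N)\Bigr]\le\frac{\gamma_W}2\sum_{i\in W}\pi_i\|h_i\|^2.
\]
For the original weights, take $W=[m]$ and note that $\gamma_{[m]}\le\beta$. For the balanced weights, use $\phi(h_\B)\le\frac12\phi(2h_{\B\cap\I})+\frac12\phi(2h_{\B\cap\J})$ and take $W=\I$ and $W=\J$.
\end{proof}

If the blocks of $h$ are the steps $h_i^{\beta_i}(x)$, then $x+h_A$ is feasible and
\begin{equation}\label{eq:identity}
F(x)-F(x+h_A)=\sum_{i\in A}\Bigl(d_i^{\beta_i}+\frac{\beta_i}2\|h_i^{\beta_i}\|^2\Bigr)-\phi(h_A).
\end{equation}
Together with Lemma~\ref{lem:eso}, this gives the expected decrease
\begin{equation}\label{eq:descent}
\E[F(x+h_\B)]\le F(x)-\sum_{i=1}^m\pi_id_i^{\beta_i}(x).
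\end{equation}
Taking instead $A=[m]$ and $\beta_i=\omega$ in~\eqref{eq:identity}, and using~\eqref{eq:basic}, we get
\begin{equation}\label{eq:full}
F(x+h^\omega(x))\le F(x)-D(x)/\omega,\qquad\text{hence}\qquad D(x)\le\omega\Delta(x).
\end{equation}

The method is stated as Algorithm~\ref{alg}, without a stopping criterion. Its optional monotonicity test comes from~\cite{RT16}. By~\eqref{eq:basic}, \eqref{eq:identity} and Lemma~\ref{lem:eso}, the test never rejects a step if all $\beta_i\ge\min\{\tau,\omega\}/2$. In particular, it is void for $\tau\le2$.

\begin{algorithm}[!ht]
\caption{Parallel Active BCDM with margins}\label{alg}
\begin{algorithmic}[1]
\State Choose $x^0\in\X$, integers $\tau,T\ge1$, $\alpha\in(0,1)$ and the weights. Set $k=0$.
\Loop
\State Compute $(\I,\J)$ by~\eqref{eq:rule} at $x^k$, and then the values $p_i$ and $\beta_i$.
\State Choose a cycle length in $\{1,\dots,T\}$, possibly depending on the past.
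\For{each iteration of the cycle}
\State Make $\tau$ independent draws from~\eqref{eq:p}; let $\B^k$ be the set of values.
\State Compute in parallel $x^{k+1}=x^k+\sum_{i\in\B^k}U_ih_i^{\beta_i}(x^k)$.
\State \emph{Optional test:} if $F(x^{k+1})>F(x^k)$, reset $x^{k+1}=x^k$.
\State Set $k=k+1$.
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}

The only further hypothesis is the local error bound of \cite[Assumption~2]{LSS25}, at the level $F(x^0)$ and in the scaled variables. It holds, for instance, when $f$ is quadratic and $\Psi$ is polyhedral~\cite{TY09}. It is in force throughout this subsection.

\begin{assumption}\label{ass:eb}
There are $\epsilon_1,\epsilon_2>0$ such that $\dist(x,\X^*)\le\epsilon_2\|h(x)\|$ for all $x$ with $\Delta(x)\le\Delta_0$ and $\|h(x)\|\le\epsilon_1$.
\end{assumption}

Put $\kappa:=\max\{1,\epsilon_2\}$ and $\eta_0:=\min\{\Delta_0,\epsilon_1^2/(2\omega)\}$. For $v>0$, let $K(v)\ge1$ be the smallest constant such that $\Delta(x)\le K(v)D(x)$ whenever $\Delta(x)\le v$, and let $K:=K(\Delta_0)$.

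\begin{lemma}\label{lem:eb}
If $\Delta(x)\le\eta_0$, then
\begin{equation}\label{eq:split}
\Delta(x)\le\sum_{i=1}^m\Bigl(d_i+\bigl(\kappa-\tfrac12\bigr)\|h_i\|^2\Bigr),
\end{equation}
and the $i$th term is at most $2\kappa d_i$. Moreover,
\[
K\le\max\{2\kappa,\,2\Delta_0/\epsilon_1^2\},\qquad K(v)\le\max\{2\kappa,\,16\kappa^2\omega v/\eta_0\}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:gap}, inequality~\eqref{eq:split} holds wherever the error bound applies, and~\eqref{eq:basic} bounds its terms. The error bound applies if $\Delta(x)\le\eta_0$, because $\|h\|^2\le2D\le2\omega\Delta(x)$. If $\Delta(x)\le\Delta_0$ and it does not apply, then $D>\epsilon_1^2/2$. This proves the bound on $K$.

For $K(v)$, it suffices to show that $\Delta(x)>\eta_0$ implies $D(x)>\eta_0/(16\kappa^2\omega)$. Let $z$ be the projection of $x$ onto $\X^*$, $t=\eta_0/\Delta(x)$ and $x'=z+t(x-z)$. Then $\Delta(x')\le\eta_0$, so $t\|x-z\|=\dist(x',\X^*)\le\kappa\sqrt{2\omega\eta_0}$. Now~\eqref{eq:gap} gives
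\[
\Delta(x)\le D(x)+2\kappa\Delta(x)\sqrt{\omega D(x)/\eta_0}.
\]
If $D(x)\le\eta_0/(16\kappa^2\omega)$, it follows that $\Delta(x)\le2D(x)<\eta_0$, a contradiction.
\end{proof}

We next bound the error in the margins.

\begin{lemma}\label{lem:margin}
The margin of block $i$ takes a single value $\sigma_i^*$ on $\X^*$. For $x\in\X$ and $z\in\X^*$,
\[
|\sigma_i(x)-\sigma_i^*|\le\|\nabla_if(x)-\nabla_if(z)\|\le\sqrt{2\Delta(x)}.
\]
\end{lemma}

\begin{proof}
The function $\tilde f(w):=f(w)-f(z)-\nabla f(z)^T(w-z)$ is nonnegative and satisfies~\eqref{eq:lip}. The choice $h_i=-\nabla_i\tilde f(x)$ gives $\frac12\|\nabla_i\tilde f(x)\|^2\le\tilde f(x)$. Since $-\nabla f(z)\in\partial\Psi(z)$, we have $\tilde f(x)\le\Delta(x)$. This proves the second inequality and shows that $\nabla f$ is constant on $\X^*$. Finally, the margin is by definition a $1$-Lipschitz function of $\nabla_if(x)$.
\end{proof}

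We call block $i$ strongly active if $\sigma_i^*>0$. Fix any $\sigma>0$. This is a parameter of the analysis, unknown to the algorithm. Define
\begin{gather*}
\I^*:=\{i:\sigma_i^*=0\},\quad\I_\sigma:=\{i:\sigma_i^*<\sigma\},\quad s:=|\I_\sigma|,\quad M:=\max\{\kappa,2\tau,\omega\},\\
\eta:=\min\Bigl\{\eta_0,\ \frac{(\sigma/2)^{2/\alpha}}{2\omega},\ (18M^2)^{-1/(1-\alpha)}\Bigr\}.
\end{gather*}
Note that $\I_\sigma=\I^*$ whenever $\sigma$ does not exceed any positive $\sigma_i^*$, so this equality can always be arranged. The definition of $\eta$ ensures that
\begin{equation}\label{eq:chain}
3\sqrt{2Mt}\le(t/\kappa)^{\alpha/2}\le(2\omega t)^{\alpha/2}\le\sigma/2\qquad\text{for }0\le t\le\eta.
\end{equation}

The key observation is that a block with a large margin contributes to~\eqref{eq:split} without the factor $\kappa$.

\begin{lemma}\label{lem:sharp}
Let $x\in\X$ and suppose that $\mathbb B(-\nabla_if(x),r)\subset\partial\Psi_i(y)$ with $r>\sqrt{2M\Delta(x)}$. Then, for all $\beta\in[1,M]$,
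\[
x_{(i)}+h_i^\beta=y\qquad\text{and}\qquad d_i+\bigl(\kappa-\tfrac12\bigr)\|h_i\|^2\le4d_i^\beta.
\]
\end{lemma}

\begin{proof}
The function $\ell(t):=\nabla_if(x)^Tt+\Psi_i(t)$ satisfies $\ell(t)\ge\ell(y)+r\|t-y\|$ for all $t$. At $t=x_{(i)}+h_i^\beta$ we have $-\beta h_i^\beta\in\partial\ell(t)$, so $\ell(t)\le\ell(y)+\beta\|h_i^\beta\|\,\|t-y\|$. By~\eqref{eq:basic}, $\beta\|h_i^\beta\|\le\sqrt{2M\Delta(x)}<r$. Hence $t=y$, and in particular $h_i^\beta=h_i$.

Let $c:=\ell(x_{(i)})-\ell(y)$. For every $\beta\in[1,M]$,
\[
r\|h_i\|\le c=d_i^\beta+\tfrac\beta2\|h_i\|^2\le2d_i^\beta\le2\Delta(x).
\]
Thus $\kappa\|h_i\|^2\le Mc^2/r^2\le c$, and
\[
d_i+\bigl(\kappa-\tfrac12\bigr)\|h_i\|^2=c+(\kappa-1)\|h_i\|^2\le2c\le4d_i^\beta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
Let $(\I,\J)$ be computed by~\eqref{eq:rule} at a point $\bar x$ with $\Delta(\bar x)\le\eta$. Then $\I^*\subset\I\subset\I_\sigma$. Moreover, if $\Delta(x)\le\Delta(\bar x)$ and all $\beta_i\in[1,M]$, then
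\begin{equation}\label{eq:two}
\Delta(x)\le2\kappa\sum_{i\in\I}d_i(x)+4\sum_{i\in\J}d_i^{\beta_i}(x).
\end{equation}
\end{lemma}

\begin{proof}
Write $t=\Delta(\bar x)$ and $r=(2D(\bar x))^{\alpha/2}$. By Lemma~\ref{lem:eb} and~\eqref{eq:full}, $t/\kappa\le2D(\bar x)\le2\omega t$. So~\eqref{eq:chain} gives $3\sqrt{2Mt}\le r\le\sigma/2$. We now use Lemma~\ref{lem:margin}. If $i\in\I$, then $\sigma_i^*\le r+\sqrt{2t}\le4r/3<\sigma$. If $i\in\J$, then $\sigma_i^*>r-\sqrt{2t}\ge0$ and
\[
\sigma_i(x)>r-2\sqrt{2t}\ge\sqrt{2M\Delta(x)}.
\]
Therefore Lemma~\ref{lem:sharp} applies to all terms of~\eqref{eq:split} with $i\in\J$, and~\eqref{eq:two} follows.
\end{proof}

Suppose that the $\psi_i$ are differentiable, as in the bound-constrained form of the Lasso used in~\cite{LSS25}. Then $\partial\Psi_i$ has interior points only at vertices of the box, and the last proof shows that, near $\X^*$, the step sends each block of $\J$ to a vertex. There, \eqref{eq:rule} is one of the choices $\J\subset\mathcal C(x)$ allowed in~\cite{LSS25}.

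\begin{lemma}\label{lem:finite}
Suppose that $\I_\sigma=\I^*$. For each $i\notin\I^*$ there is $y_i^*$ such that $x_{(i)}+h_i^\beta(x)=y_i^*$ whenever $\Delta(x)\le\eta$ and $\beta\in[1,M]$. If, in addition, $x_{(i)}=y_i^*$ for all $i\notin\I^*$, then
\begin{equation}\label{eq:reduced}
\Delta(x)\le2\kappa\sum_{i\in\I^*}d_i(x).
\end{equation}
\end{lemma}

\begin{proof}
Take $z\in\X^*$. Since $\sigma_i^*\ge\sigma$, some $\partial\Psi_i(y_i^*)$ contains $\mathbb B(-\nabla_if(z),\sigma/2)$. By Lemma~\ref{lem:margin} and~\eqref{eq:chain}, it contains the ball around $-\nabla_if(x)$ of radius $\sigma/2-\sqrt{2\eta}\ge2\sqrt{2M\eta}$. So Lemma~\ref{lem:sharp} applies. If $x_{(i)}=y_i^*$, then $h_i=0$ and $d_i=0$, and~\eqref{eq:reduced} follows from Lemma~\ref{lem:eb}.
\end{proof}

The weights enter the rates through three deterministic constants. Let $\pi_{\min}$ and $a$ be the minima of $\pi_i$ and of $\pi_i/\beta_i$, respectively, over all partitions and all blocks. Let $b$ be the minimum of $\pi_i/\beta_i$ over the partitions with $\I^*\subset\I\subset\I_\sigma$ and the blocks $i\in\I$, with $b=1$ if $s=0$.

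\begin{proposition}\label{prop:const}
Let $s\ge1$. For the balanced weights,
\[
\frac1{\pi_{\min}}\le1+\frac{2m}\tau,\qquad\frac1a\le4\Bigl(\frac m\tau+\omega\Bigr),\qquad\frac1b\le4\Bigl(\frac s\tau+\omega_{\I_\sigma}\Bigr).
\]
For the original weights with $\tau\delta\le m$,
\[
\frac1{\pi_{\min}}\le\frac{2\delta m}\tau,\qquad\frac1a\le2\delta\Bigl(\frac m\tau+2\omega\Bigr),\qquad\frac1b\le\frac{2(s+m/\delta)}\tau+4\omega.
\]
\end{proposition}

\begin{proof}
From $(1-p_i)^\tau\le1/(1+\tau p_i)$ we get $1/\pi_i\le1+1/(\tau p_i)$.

For the balanced weights, $q\le2m$. Hence $p_i\ge1/(2m)$ for all $i$, and $p_i\ge1/(2|\I|)$ for $i\in\I$. If $i\in W\in\{\I,\J\}$, then $P_W=\omega_Wp_i$, and so
\[
\beta_i/\pi_i\le\beta_i+\beta_i/(\tau p_i)\le4\omega_W+2/(\tau p_i).
\]

For the original weights, $m\le q\le\delta m$. Hence $\tau p_i\le1$ and $1/\pi_i\le2/(\tau p_i)$. It remains to use $q\beta\le q+2\tau\delta\omega$, together with $q\le\delta s+m$ when $\I\subset\I_\sigma$.
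\end{proof}

Our first rate concerns the method that uses no function values.

\begin{theorem}\label{thm:prob}
Run Algorithm~\ref{alg} without the test, and take $\sigma$ such that $\I_\sigma=\I^*$. For $\rho\in(0,1)$, let $v=2\Delta_0/\rho$ and
\[
\theta_*:=\frac b{2\kappa},\qquad k_\rho:=\Bigl\lceil\frac{K(v)}a\log\frac v\eta\Bigr\rceil+\Bigl\lceil\frac1{\pi_{\min}}\log\frac{2m}\rho\Bigr\rceil+T.
\]
Then, with probability at least $1-\rho$,
\[
F(x^k)-F^*\le\eta\,e^{-\theta_*(k-k_\rho)}\qquad\text{for all }k\ge k_\rho.
\]
In particular, $F(x^k)-F^*=O(e^{-\theta_*k})$ almost surely.
\end{theorem}

\begin{proof}
Let $\theta_k:=\sum_i\pi_id_i^{\beta_i}(x^k)/\Delta_k$, with the weights in use at iteration $k$, and let $\theta_k:=1$ if $\Delta_k=0$. By~\eqref{eq:descent}, $V_k:=\Delta_k\exp(\sum_{j<k}\theta_j)$ is a nonnegative supermartingale. Denote the two ceilings in $k_\rho$ by $k'$ and $k''$.

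By Ville's inequality, $\sup_kV_k\le v$ with probability at least $1-\rho/2$. The probability that some block is not drawn in the iterations $k',\dots,k'+k''-1$ is at most $m(1-\pi_{\min})^{k''}\le\rho/2$. We argue on the event where neither failure occurs.

On it, $\Delta_k\le v$ for all $k$, so~\eqref{eq:basic} gives $\theta_k\ge a/K(v)$. Consequently,
\begin{equation}\label{eq:envelope}
\Delta_k\le\eta\exp\Bigl(-\sum_{k'\le j<k}\theta_j\Bigr)\le\eta\qquad\text{for }k\ge k'.
\end{equation}
Let $k\ge k_\rho$. The partition in use was computed after iteration $k'$, so $\I=\I^*$ by Lemma~\ref{lem:two}. By Lemma~\ref{lem:finite}, each block $i\notin\I^*$ has been set to $y_i^*$ and has stayed there. Hence~\eqref{eq:basic} and~\eqref{eq:reduced} give $\theta_k\ge\theta_*$, and~\eqref{eq:envelope} yields the bound. The last claim follows by letting $\rho\to0$.
\end{proof}

Since $\|x^{k+1}-x^k\|^2\le2D(x^k)\le2\omega\Delta_k$, the iterates also converge linearly to a solution, almost surely.

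A rate in expectation must account for the runs that reach the level $\eta$ late. Markov's inequality for $\Delta_k$ bounds their probability with the exponent $a/K$, which would cancel the gain. A higher moment gives an exponent free of $K$.

\begin{lemma}\label{lem:tail}
Run Algorithm~\ref{alg} with the test, and let $k_0:=(5K/a)\log(\Delta_0/\eta)$. Then
\[
\PP(\Delta_k>\eta)\le e^{-\pi_{\min}(k-k_0)/5}\qquad\text{for all }k\ge0.
\]
\end{lemma}

\begin{proof}
Condition on the past, with $\Delta_k>0$, and define
\[
Z:=1-\Delta_{k+1}/\Delta_k\in[0,1],\qquad c_i:=d_i^{\beta_i}(x^k)/\Delta_k.
\]
The test can only lower $F(x^{k+1})$, and it ensures $\Delta_k\le\Delta_0$. So~\eqref{eq:descent} and~\eqref{eq:basic} give
\begin{equation}\label{eq:mean}
\E_k[Z]\ge\sum_i\pi_ic_i\ge a/K.
\end{equation}
Since $\phi\ge0$, \eqref{eq:identity} and~\eqref{eq:basic} give $Z\le2\sum_{i\in\B^k}c_i$. By Minkowski's inequality,
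\[
\E_k[Z^2]^{1/2}\le2\sum_i\sqrt{\pi_i}\,c_i\le2\,\E_k[Z]/\sqrt{\pi_{\min}}.
\]
Let $\mu:=K\pi_{\min}/a$. The Cauchy--Schwarz inequality gives $\E_k[Z]^2\le\E_k[Z/(1+\mu Z)]\,\E_k[Z(1+\mu Z)]$, that is,
\[
\E_k\Bigl[\frac{\mu Z}{1+\mu Z}\Bigr]\ge\Bigl(\frac1{\mu\E_k[Z]}+\frac{\E_k[Z^2]}{\E_k[Z]^2}\Bigr)^{-1}\ge\frac{\pi_{\min}}5.
\]
As $(1-Z)^\mu\le e^{-\mu Z}\le1-\mu Z/(1+\mu Z)$, we obtain $\E_k[\Delta_{k+1}^\mu]\le(1-\pi_{\min}/5)\Delta_k^\mu$. This also holds if $\Delta_k=0$. Markov's inequality now gives $\PP(\Delta_k>\eta)\le(\Delta_0/\eta)^\mu e^{-\pi_{\min}k/5}$, which is the claim.
\end{proof}

We can now prove the result that takes the place of~\eqref{eq:old}.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with the test. For any $\sigma>0$, let
\[
\theta:=\min\Bigl\{\frac{\pi_{\min}}{10},\frac b{2\kappa}\Bigr\},\qquad k_1:=\frac{5K}a\log\frac{\Delta_0}\eta+T+1.
\]
Then, for all $k\ge0$,
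\[
\E[F(x^k)]-F^*\le\min\bigl\{e^{-ak/K},\ 2e^{-\theta(k-k_1)}\bigr\}\,(F(x^0)-F^*).
\]
\end{theorem}

\begin{proof}
The first bound follows by iterating~\eqref{eq:mean}, as is done for fixed probabilities in~\cite{NC16,SV22}.

For the second, let $\nu:=\min\{k:\Delta_k\le\eta\}$. If $k\ge\nu+T$, the partition in use was computed at an iterate $\bar x$ with $\Delta_k\le\Delta(\bar x)\le\eta$. By~\eqref{eq:basic} and Lemma~\ref{lem:two},
\[
\sum_i\pi_id_i^{\beta_i}(x^k)\ge b\sum_{i\in\I}d_i(x^k)+\pi_{\min}\sum_{i\in\J}d_i^{\beta_i}(x^k)\ge\theta\Delta_k.
\]
Hence $\E_k[\Delta_{k+1}]\le e^{-\theta}\Delta_k$ on the event $\{\nu\le k-T\}$. It follows that, for all $j$ and $k$,
\[
\E[\Delta_k\mathbf 1_{\{\nu=j\}}]\le\Delta_0\,e^{-\theta(k-j-T)}\,\PP(\nu=j),
\]
the case $k\le j+T$ being a consequence of $\Delta_k\le\Delta_0$.

By monotonicity, $\{\nu>k\}=\{\Delta_k>\eta\}$. Lemma~\ref{lem:tail} thus gives $\PP(\nu>k_0+1+t)\le e^{-2\theta t}$ for all real $t\ge0$. So $\nu$ is finite almost surely, and
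\[
\E[e^{\theta(\nu-k_0-1)}]\le1+\int_0^\infty\theta e^{\theta t}e^{-2\theta t}\,dt=2.
\]
Summing over $j$, we get $\E[\Delta_k]\le\Delta_0e^{-\theta(k-T)}\E[e^{\theta\nu}]\le2\Delta_0e^{-\theta(k-k_1)}$.
\end{proof}

With the balanced weights, Proposition~\ref{prop:const} shows that $\E[\Delta_k]\le\epsilon\Delta_0$ after
\[
O\Bigl(T+K\Bigl(\frac m\tau+\omega\Bigr)\log\frac{\Delta_0}\eta+\Bigl[\frac m\tau+\kappa\Bigl(\frac s\tau+\omega_{\I_\sigma}\Bigr)\Bigr]\log\frac2\epsilon\Bigr)
\]
iterations, with an absolute constant. The margin enters only through a logarithm. Since $\sigma$ is arbitrary, blocks with tiny positive margins may simply be counted in $s$. For cycles of $\lceil m/\tau\rceil$ iterations, computing the partitions multiplies the work by a constant.

With the original weights and $\tau\delta\le m$, we get
\[
\frac1\theta=O\Bigl(\frac{\delta m}\tau+\kappa\Bigl(\frac{s+m/\delta}\tau+\omega\Bigr)\Bigr).
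\]
Here $\delta$ divides the product $m\kappa$, whereas in~\eqref{eq:old} it multiplies $m\kappa^2$.

Finally, the test may be replaced by a safeguard applied once per cycle. This removes $\pi_{\min}$ from the rate in expectation, at the price of a delay that may be longer. Let $\bar x^0=x^0$. A \emph{safeguarded cycle} from $\bar x^j$ computes the partition at $\bar x^j$ and reuses that gradient to form $w^0=\bar x^j+h^\omega(\bar x^j)$. It then performs $T$ iterations without the test, producing $w^1,\dots,w^T$. The point $\bar x^{j+1}$ is whichever of $w^0$ and $w^T$ has the smaller objective value.

\begin{theorem}\label{thm:cycle}
Take $\sigma$ such that $\I_\sigma=\I^*$, and let $\theta_*=b/(2\kappa)$ and $j_1:=\lceil\omega K(\theta_*T+\log(\omega K\Delta_0/\eta))\rceil$. With safeguarded cycles,
\[
\E[F(\bar x^j)]-F^*\le3\eta\,e^{-\theta_*T(j-j_1)}\qquad\text{for all }j\ge j_1.
\]
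\end{theorem}

\begin{proof}
Put $c=1/(\omega K)$. By~\eqref{eq:full}, $\Delta(\bar x^{j+1})\le\Delta(w^0)\le(1-c)\Delta(\bar x^j)$ along every run. Hence, for $j\ge j_1$,
\[
\Delta(\bar x^j)\le\eta\,e^{-\theta_*T}c_j,\qquad c_j:=c(1-c)^{j-j_1},\qquad\sum_{j\ge j_1}c_j=1.
\]
Fix such a $j$ and condition on $\bar x^j$. By Lemmas~\ref{lem:two} and~\ref{lem:finite}, $\I=\I^*$ and $w^0_{(i)}=y_i^*$ for $i\notin\I^*$. Let $A_t$ be the event that $\Delta(w^0),\dots,\Delta(w^t)\le\eta$. On $A_t$, these blocks of $w^t$ still equal $y_i^*$. So~\eqref{eq:descent} and~\eqref{eq:reduced} give
\[
\E[\Delta(w^{t+1})\mathbf 1_{A_{t+1}}]\le e^{-\theta_*}\E[\Delta(w^t)\mathbf 1_{A_t}].
\]
Ville's inequality for $\Delta(w^t)$ shows that $A_T$ fails with probability at most $\Delta(w^0)/\eta\le e^{-\theta_*T}c_j$. In that case we use $\Delta(\bar x^{j+1})\le\Delta(\bar x^j)$. Altogether,
\[
\E[\Delta(\bar x^{j+1})\mid\bar x^j]\le e^{-\theta_*T}(1+c_j)\Delta(\bar x^j).
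\]
Iterating from $j_1$ and using $\prod_j(1+c_j)\le e<3$ completes the proof.
\end{proof}

\section{Worst-case examples}\label{sec:ex}

\subsection{A Lasso problem with no linear rate in expectation}\label{sec:counter}

The monotonicity test is redundant for the usual convex and strongly convex estimates~\cite{TTR18}. This is no longer so under a local error bound. For $m>\omega$ and scalar blocks, consider
\begin{equation}\label{eq:lasso}
F(x)=\frac12(x_1+\dots+x_\omega)^2+\frac12\sum_{i>\omega}x_i^2+\|x\|_1,\qquad x\in\R^m.
\end{equation}
Here~\eqref{eq:lip} holds, $\X^*=\{0\}$ and $F^*=0$. Near the origin, $h(x)=-x$. As level sets are compact and $h$ is continuous and vanishes only at the origin, the local error bound holds at every level.

\begin{proposition}\label{prop:counter}
Let $t=\min\{\tau,\omega\}$ and $1\le\hat\beta<t/2$. On~\eqref{eq:lasso}, let each iteration make $\tau$ independent uniform draws and apply the steps $h_i^\beta$ without the test, where $\beta\in[1,\hat\beta]$ is common to all blocks and may depend on the past. Repeated draws may be applied either once or with multiplicity. Then there are $x^0$ and $c,C>0$ such that $\E[F(x^k)]\ge c\,k^{-C}$ for all large $k$.
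\end{proposition}

\begin{proof}
Write $w_k=x_1^k+\dots+x_\omega^k$ and $z_k=x_1^k-x_2^k$. For $i\le\omega$, soft thresholding gives
\begin{equation}\label{eq:soft}
h_i^\beta(x^k)=-(w_k+e_i)/\beta\qquad\text{with }|e_i|\le1.
\end{equation}
Let $g=t/(2\hat\beta)>1$ and $x^0=(t/(g-1),0,\dots,0)$. Block $m$ stays at zero, so drawing it has no effect.

Suppose that the draws are $(1,\dots,t,m,\dots,m)$ in each of the first $N$ iterations. By~\eqref{eq:soft} and induction,
\[
|w_{k+1}|\ge(2g-1)|w_k|-t\ge g|w_k|\qquad(k<N).
\]
The next draws $(1,m,\dots,m)$ and $(2,m,\dots,m)$ lead to values of $z_{N+1}$ that differ by at least $2(|w_N|-1)/\hat\beta$. Hence there is a history $H_N$ of the first $N+1$ iterations, of probability $m^{-\tau(N+1)}$, on which $|z_{N+1}|\ge(g^Nw_0-1)/\hat\beta$.

In any iteration, blocks $1$ and $2$ are applied the same expected number of times, which is at most $\tau$. The term $w_k$ in~\eqref{eq:soft} therefore cancels, and $|\E_k[z_{k+1}]-z_k|\le2\tau$. Since $F(x^k)\ge|z_k|$, for $k>N$ we obtain
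\[
\E[F(x^k)]\ge\PP(H_N)\,\bigl|\E[z_k\mid H_N]\bigr|\ge m^{-\tau(N+1)}\Bigl(\frac{g^Nw_0-1}{\hat\beta}-2\tau k\Bigr).
\]
The smallest $N$ for which the last factor is at least one equals $\log_gk+O(1)$. The claim follows with $C=\tau\log m/\log g$.
\end{proof}

Problem~\eqref{eq:lasso} has no bounds, so the method of~\cite{LSS25} has $\J=\emptyset$, samples uniformly and uses $\beta=1+(\tau-1)\omega/m$. For $\tau=\omega=3$ and $m=13$, this gives $\beta=19/13<3/2$. Thus~\eqref{eq:old} fails for every $k_1$, although its hypotheses hold. For large $m$, the proposition also covers Algorithm~\ref{alg} without the test, with the original weights and $\delta=1$. The threshold $t/2$ is exact, since the test is void when $\beta\ge t/2$.

\subsection{Sharpness of the rates and of the delay}

Let $\kappa\ge4$, $\sigma>0$, $1\le s<m$ and $\tau\le m$. Let $\cS$ be any partition of $[m]$ whose members lie either in $[s]$ or in its complement. With blocks $x_{(i)}=(y_i,z_i)\in\R^2$, consider
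\begin{equation}\label{eq:ex}
\begin{aligned}
\min\quad&\frac12\sum_{S\in\cS}\Bigl(\sum_{i\in S}y_i\Bigr)^2+\frac1{2\kappa}\sum_{i=1}^mz_i^2+\sigma\sum_{i>s}(y_i+z_i)\\
\text{s.t.}\quad&y_i,z_i\ge0\quad(i>s).
\end{aligned}
\end{equation}
Condition~\eqref{eq:lip} holds, and so does the error bound, globally and with constant $\kappa$. Indeed, the $z_i$-component of $h$ has modulus at least $|z_i|/\kappa$, and for $i>s$ the $y_i$-component is $-y_i$. For $S\subset[s]$, the $y$-components in $S$ have norm $|S|$ times the distance to the hyperplane $\sum_{i\in S}y_i=0$. At feasible points with $y=0$, the margin is $0$ for $i\le s$ and $\sigma$ for $i>s$. Thus $\I_\sigma=\I^*=[s]$.

\begin{proposition}\label{prop:lower}
Start~\eqref{eq:ex} at $y=0$ and $z_i=\zeta>0$ for all $i$, and let $c=\zeta^2/(2\kappa)$. Consider any method that applies steps $h_i^{\beta_i}$, with $\beta_i\ge1$, to at most $\tau$ distinct blocks per iteration.
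\begin{enumerate}
\item[(a)] Whatever the selection rule, $\Delta_k\ge c\,e^{-4\tau k/(s\kappa)}$ for all $k$.
\item[(b)] Whatever the selection rule, $\Delta_k\ge\frac c4e^{-4\tau k/((m-s)\kappa)}$ for all $k\le\bar k:=\frac{(m-s)\kappa}{2\tau}\log\frac\zeta{2\kappa\sigma}$.
\item[(c)] With uniform sampling, $\E[\Delta_k]\ge c\,e^{-4\tau k/(m\kappa)}$ for all $k$.
\item[(d)] For Algorithm~\ref{alg} and small $\zeta$, $\E[\Delta_k]\ge c\max\{e^{-4bk/\kappa},e^{-2\tau k/m}\}$ for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
The vector $y$ stays at zero, and each $z_i$ is nonnegative and nonincreasing. So the test never rejects, and $\Delta_k\ge z_i^2/(2\kappa)$ for each $i$. For $i\le s$, an update multiplies $z_i$ by $1-1/(\beta_i\kappa)\ge e^{-2/\kappa}$. For $i>s$, it multiplies $z_i+\kappa\sigma$ by at least the same factor.

After $k$ iterations, some $i\le s$ has been updated at most $\tau k/s$ times, which gives (a). Some $i>s$ has been updated at most $\tau k/(m-s)$ times, so that $z_i\ge\zeta e^{-2\tau k/((m-s)\kappa)}-\kappa\sigma$. For $k\le\bar k$, the subtracted term is at most half of the first, which gives (b).

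In conditional expectation, an iteration multiplies $z_1^2$ by at least $1-2\pi_1/(\beta_1\kappa)\ge e^{-4\pi_1/(\beta_1\kappa)}$. Uniform sampling has $\pi_1\le\tau/m$, which gives (c).

For (d), take $\zeta$ so small that $(2\omega\Delta_0)^{\alpha/2}<\sigma$. Then $\I=[s]$ in all cycles and $\pi_1/\beta_1=b$, which gives the first term. Moreover $p_m\le1/m$, so block $m$ is still untouched with probability at least $(1-1/m)^{\tau k}\ge e^{-2\tau k/m}$.
\end{proof}

Let us read these bounds for the balanced weights, for which $\pi_{\min}\ge\tau/(3m)$. By (d), $\E[\Delta_k]\ge c\,e^{-60\theta k}$, so the exponent of Theorem~\ref{thm:main} is sharp up to an absolute constant. If $\omega_{\I^*}\le s/\tau$, then $\theta_*\ge\tau/(16s\kappa)$, and (a) shows that no selection rule improves the order of the exponent in Theorem~\ref{thm:prob}. In the same regime, (c) shows that uniform sampling is slower than the rate of Theorem~\ref{thm:main} by a factor of order at least $\min\{\kappa,m/s\}$.

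Finally, suppose that $\theta\ge8\tau/((m-s)\kappa)$, so that identification brings a gain. By (b), any bound $2e^{-\theta(k-k_1)}\Delta_0$ requires $k_1\ge\bar k/2-O(1)$ as $\sigma\to0$. For $s\le m/2$, $\omega\le m/\tau$ and fixed $\alpha$, this matches the order $(m\kappa/\tau)\log(1/\sigma)$ of the delay in Theorem~\ref{thm:main}.

\section{Final remarks}\label{sec:fin}

Under a local error bound, identification lets parallel block coordinate descent converge at the rate of the problem restricted to the blocks that are not strongly active. The reason is~\eqref{eq:two}: the error bound constant does not multiply the decrease available in the blocks that are sampled rarely. The rate holds with high probability without evaluating the objective. In expectation a safeguard is needed, since rare collisions between correlated blocks can send the iterates to regions from which the return is slow.

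The analysis assumes synchronous updates, while the implementation in~\cite{LSS25} is asynchronous. The lower bounds concern methods built from the steps $h_i^\beta$. They do not apply to restarted methods with momentum~\cite{FQ20}, whose serial complexity is of order $m\sqrt\kappa$ per constant factor. Extending the present estimates to these two settings is a natural next step.

\end{document}
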